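\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title{Blocking the Epochs: A Short Proof of the Consistency of Whiteout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whiteout regularizes a neural network (NN) by noise injection (NI), with a
Gaussian noise whose variance depends on the weights. The main theorem of Li
and Liu on whiteout states that if the noise perturbed empirical loss function
(pelf) converges uniformly in probability to the ideal loss function (ilf),
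then the minimizers of the pelf approach those of the ilf almost surely. We
give a short proof from first principles. Cutting the epochs into blocks bounds
the limiting excess loss by one function of the training set. That function has
a small mean by hypothesis, and it stays near its mean because each case has
little influence on it. The proof uses no uniform law of large numbers, no
covering of the weight space, and no extraction of subsequences. It applies to
any depth and any noise distribution, and it supplies the passage from
convergence in probability to almost sure convergence that the original
argument lacks.
\end{abstract}

\section{Introduction}

An NN trained with NI minimizes a loss that is random for two reasons: the
training cases are sampled once, and the noise is sampled again in every epoch.
Consistency asks that the learned weights approach the best weights for the
population when first the number of epochs and then the number of cases grow.
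Li and Liu \cite{LL} state such a result for whiteout as their Theorem~4, which
they designate as the main result. We review the available arguments and then
describe a simpler one.

\subsection{Existing work on the consistency of NI}

Holmstr\"om and Koistinen \cite{HK} proved consistency for noise added to the
training vectors, viewing the noisy cases as a sample from a kernel density
estimate. Rothfuss et al.\ \cite{Ro} extended this approach to likelihood
objectives. It rests on two almost sure (a.s.) uniform limit theorems. The
first takes the noisy loss to its average over the noise, and the second takes
that average to the population loss.

Li and Liu \cite{LL} allow adaptive noise in the input and hidden layers. They
obtain uniform convergence for NNs with one hidden layer from the
covering-number bounds of Lugosi and Zeger \cite{LZ}, passing through two
marginalized losses. Their Theorem~4 takes uniform convergence \emph{in
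probability} as its hypothesis and concludes \emph{a.s.} convergence of the
minimizers. Its proof, modeled on \cite{HK}, derives a contradiction from nested
subsequences along which consistency fails. These subsequences depend on the
sample, however, and convergence in probability gives no control along them
(Remark~\ref{rem:gap}).

The shortest standard argument bounds the excess loss of a minimizer by twice
the uniform error; see \cite[Theorem~5.7]{vdV}. Under the hypothesis of
\cite{LL}, it gives only convergence in probability. We use it as well and claim
no improvement on it. The work lies in the a.s.\ conclusion, for which the
routes above need their two uniform limit theorems, and this is the part we
simplify.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove Theorem~4 of \cite{LL}, with its in-probability hypothesis and
its a.s.\ conclusion. The two uniform limit theorems are replaced by two
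elementary estimates on real random variables (Lemma~\ref{lem:block}). Beyond
basic integration theory, the proof quotes only the scalar strong law of large
numbers (SLLN) and the Borel--Cantelli lemma.
\item We weaken the standing Lipschitz condition of \cite{LL} to an integrable
bound on the oscillation of the loss. This covers deep ReLU networks with
squared loss and Gaussian noise.
\item We show by an example that this last condition cannot simply be dropped.
\end{enumerate}
Section~\ref{sec:whiteout} recalls whiteout, Section~\ref{sec:asym} states the
results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the
appendices.

\section{Whiteout}\label{sec:whiteout}

In a feedforward NN with $L$ layers, an edge of weight $w$ that leaves a node of
value $X$ sends $wX$ to the next layer. Under whiteout it sends
\begin{align*}
wX+s(w)\,e &\quad\text{(additive noise)},\\
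wX+s(w)\,eX &\quad\text{(multiplicative noise)},
\end{align*}
where the $e$'s of different edges are independent $N(0,1)$ variables and
\begin{equation}\label{eqn:scale}
s(w)=\operatorname{sgn}(w)\big(\sigma^2|w|^{2-\gamma}+\lambda w^2\big)^{1/2}.
\end{equation}
This is the form used in the backpropagation algorithm of \cite[App.~H]{LL}.
The adaptivity sits in the continuous function $s$, and the vector $\e$ of all
the $e$'s has a fixed distribution. The tuning parameters $\sigma^2\ge0$,
$\lambda\ge0$ and $\gamma\in(0,2)$ may depend on the training size $n$.

We write $f_n(\x,\e|\w)$ for the output of the perturbed NN and $f(\x|\w)$ for
the output without noise. The weight vector $\w$ ranges over a nonempty subset
$\W$ of a Euclidean space. The biases may be held fixed or included in $\w$.

\section{Asymptotic Properties of the Parameter Estimates}\label{sec:asym}

We first fix the loss functions and the regularity conditions, then give two
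lemmas and the theorem. Only two of the five losses of \cite{LL} are needed.

\begin{defn}[\textbf{Loss functions}]\label{def:loss}
Let the cases $\z_i=(\x_i,\y_i)$, $i\ge1$, be i.i.d.\ copies of $\z$. For each
$n$, let $\e_{ij}$ ($i\le n$, $j\ge1$), the noise for case $i$ in epoch $j$, be
i.i.d.\ copies of $\e$ that are independent of the cases. They may be reused or
redrawn when $n$ changes. Let $g_n(\w,\z,\e)$ and $g_0(\w,\z)$ be the loss on one
case with and without noise, for example $|f_n(\x,\e|\w)-\y|^2$ and
$|f(\x|\w)-\y|^2$.
\begin{itemize}
\item[a).] The \emph{ilf} is $l(\w)=\E\,g_0(\w,\z)$. Its set of minimizers in
$\W$ is $\hat\W^0$, and $d(\w,\hat\W^0)$ is the distance from $\w$ to this set.
\item[b).] The \emph{pelf} with $n$ cases and $k$ epochs is
\[
l_{n,k}(\w)=\frac1{kn}\sum_{j=1}^k\sum_{i=1}^n g_n(\w,\z_i,\e_{ij}).
\]
Its \emph{uniform error} is
$\Delta_{n,k}=\sup_{\w\in\W}|l(\w)-l_{n,k}(\w)|$.
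\end{itemize}
\end{defn}

The regularity conditions are as follows.
\begin{itemize}
\item[(C1)] $\W$ is compact, $l$ is finite and continuous, and each $g_n$ is
measurable and is continuous in $\w$.
\item[(C2)] There is a function $G$ with $\E\,G(\z,\e)<\infty$ such that, for
all $n\ge1$ and $\w,\w'\in\W$,
\[
|g_n(\w,\z,\e)-g_n(\w',\z,\e)|\le G(\z,\e).
\]
\end{itemize}
The standing assumptions of \cite[Sec.~IV]{LL} are a compact weight space and
Lipschitz loss functions. We read the latter as Lipschitz continuity in $\w$
with a common constant $K$. Then (C1) holds, and so does (C2) with the constant
$G=K\operatorname{diam}(\W)$. A constant $G$ also serves for the uniformly
bounded losses of \cite[App.~C and Cor.~3]{LL}. The reading in which the
activation functions are Lipschitz is treated in Corollary~\ref{cor:nn}.

\begin{lem}[\textbf{Bounded differences} \cite{Az,Mc}]\label{lem:bd}
Let $\varphi$ be a measurable function of independent $\z_1,\ldots,\z_n$ that
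changes by at most $c>0$ when one argument is changed. Then, for $t>0$,
\[
\Pr(\varphi-\E\varphi\ge t)\le\exp\big(-t^2/(2nc^2)\big).
\]
\end{lem}
This classical inequality is proved in Appendix~\ref{app:bd} for completeness.
The next lemma is the core of the argument. It controls an infinite run of
epochs, almost surely, by the mean of one finite run.

\begin{lem}[\textbf{Blocking the epochs}]\label{lem:block}
Let the functions $u_n(\w,\z,\e)$ be measurable, continuous in $\w$, and bounded
in absolute value by a constant $B>0$. Put
\begin{equation}\label{eqn:D}
D_{n,k}=\sup_{\w\in\W}\frac1{kn}\sum_{j=1}^k\sum_{i=1}^n u_n(\w,\z_i,\e_{ij}).
\end{equation}
Fix any positive integers $m_1,m_2,\ldots$. With probability 1, for all
sufficiently large $n$,
\[
\limsup_{k\to\infty}D_{n,k}\le\E D_{n,m_n}+4B\sqrt{(\log n)/n}.
\]
\end{lem}
The proof is in Appendix~\ref{app:block}. Applying the lemma to the error in the
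excess loss gives Theorem~4 of \cite{LL}.

\begin{thm}[\textbf{Consistency of the minimizers of the pelf}]\label{thm:main}
Assume (C1) and (C2). Let $r$ be the reciprocal step length, and let the number
of epochs $k=k(r,n)$ tend to infinity with $r$ for each $n$. Let
$\hat\w^{r,n}$ be any minimizer of $l_{n,k(r,n)}$ over $\W$. Suppose that, for
every $t>0$,
\begin{equation}\label{eqn:hyp}
\Pr(\Delta_{n,k(r,n)}>t)\to0\quad\text{as }r\to\infty,\ n\to\infty.
\end{equation}
Then
\begin{equation}\label{eqn:concl}
\Pr\Big(\lim_{n\to\infty}\limsup_{r\to\infty}
d(\hat\w^{r,n},\hat\W^0)=0\Big)=1.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:main}. It uses neither the architecture of
the NN nor the normality of $\e$, so it also gives the extension to other NI
techniques asserted in \cite[Remark~1]{LL}.

\begin{rem}\label{rem:hyp}
We use \eqref{eqn:hyp} only to find integers $m_n$ with
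\begin{equation}\label{eqn:diag}
\Delta_{n,m_n}\to0\quad\text{in probability}.
\end{equation}
If \eqref{eqn:hyp} is a joint limit, take $m_n=k(n,n)$. If it is an iterated
limit as in \eqref{eqn:concl}, then
$\inf_r\E\min(1,\Delta_{n,k(r,n)})\to0$; take $m_n=k(r_n,n)$, where $r_n$
attains this infimum to within $1/n$. In \cite{LL} the supremum in the
hypothesis is written over a class $\mathbf F_n$ of NNs and is applied to the
NNs with weights in $\W$. We need it only for these.
\end{rem}

\begin{rem}\label{rem:gap}
Condition (C1) and \eqref{eqn:hyp} alone do not imply \eqref{eqn:concl}, and
they are all that the argument in \cite[App.~F]{LL} uses. To see this, let
$\W=[0,1]$ and $\z=(\zeta_1,\zeta_2,\ldots)$, with independent
$\zeta_n\sim\mathrm{Bernoulli}(n^{-2})$. Take
\[
g_0=w,\qquad g_n=w+2n(1-w)\zeta_n .
\]
Then $l(w)=w$ and $l_{n,k}(w)=w+2N_n(1-w)$, where $N_n$ counts the cases
$i\le n$ whose $n$-th coordinate is 1. The events $\{N_n\ge1\}$ are independent,
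with probabilities $1-(1-n^{-2})^n\in[1/(2n),1/n]$. Thus \eqref{eqn:hyp} holds.
By the second Borel--Cantelli lemma, a.s.\ infinitely many of these events
occur, and on each of them $\hat w^{r,n}=1$, whereas $\hat\W^0=\{0\}$. The
example has no common Lipschitz constant. It therefore shows a gap in the
original proof, and does not contradict the theorem under its standing
assumptions.
\end{rem}

The following corollary is not needed for Theorem~\ref{thm:main}. It checks the
conditions for the usual NNs.

\begin{cor}[\textbf{Whiteout in deep NNs}]\label{cor:nn}
Consider additive or multiplicative whiteout with the squared loss, in a fixed
NN of any depth. Let the activation functions be continuous and of at most
linear growth, let $\W$ be compact, and let $\E|\z|^2<\infty$.
\begin{itemize}
\item[a).] If $\sigma_n^2$ and $\lambda_n$ are bounded, then (C1) and (C2) hold.
\item[b).] If $\sigma_n^2\to0$ and $\lambda_n\to0$, then \eqref{eqn:hyp} holds
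as well, and hence so does \eqref{eqn:concl}.
\end{itemize}
\end{cor}
The proof is in Appendix~\ref{app:nn}.

The ideas that we combine are classical. Steele \cite{St} exploited the
subadditivity of empirical suprema, of which our blocking is an elementary
instance. Turning a weak law into a strong law by concentrating a norm around
its mean is the method of Kuelbs and Zinn \cite{KZ} and de Acosta \cite{dA},
based on a martingale of Yurinskii \cite{Yu}. Devroye \cite{De} used bounded
differences for the same purpose in nonparametric estimation. The truncation in
Appendix~\ref{app:main} is standard. So is the layerwise bound in
Appendix~\ref{app:nn}, a noise-free version of which appears in \cite{Ma}. What
we add is the arrangement in Lemma~\ref{lem:block}: subadditivity across the
epochs, followed by concentration across the cases.

\section{Discussion}\label{sec:disc}

The proof is short because it never identifies the limit of the pelf as
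$k\to\infty$. The earlier routes show that this limit is the noise-marginalized
loss, uniformly in $\w$, and must then analyze that loss uniformly in $\w$ as
$n\to\infty$. An upper bound is enough, and the hypothesis already contains the
uniformity it requires. Compactness is then needed only to bound the loss and to
convert a small excess loss into a small distance.

Like the theorem of \cite{LL}, Theorem~\ref{thm:main} concerns global minimizers
of the pelf. It makes no claim that backpropagation finds them.

\appendices

\section{Proof of Lemma \ref{lem:bd}}\label{app:bd}

Write $\varphi-\E\varphi=\sum_{i=1}^nV_i$, where
\[
V_i=\E(\varphi|\z_1,\ldots,\z_i)-\E(\varphi|\z_1,\ldots,\z_{i-1}).
\]
By independence, $|V_i|\le c$. For $a>0$, convexity gives
$\exp(aV_i)\le\cosh(ac)+(V_i/c)\sinh(ac)$. Given $\z_1,\ldots,\z_{i-1}$, the
right side has mean $\cosh(ac)\le\exp(a^2c^2/2)$. Successive conditioning yields
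$\E\exp(a(\varphi-\E\varphi))\le\exp(na^2c^2/2)$. Now apply Markov's inequality
with $a=t/(nc^2)$. \hfill$\square$

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

The suprema are measurable, since by continuity they can be taken over a
countable dense subset of $\W$.

\emph{Epochs.} Fix $n$ and the cases, and put $m=m_n$. Cut the epochs into
consecutive blocks of length $m$, and let $D^{(b)}$ be $D_{n,m}$ computed from
the $b$-th block. The supremum of a sum is at most the sum of the suprema, and
fewer than $m$ epochs are left over, so
\[
kD_{n,k}\le m\sum_{b=1}^{\lfloor k/m\rfloor}D^{(b)}+mB.
\]
With the cases fixed, the $D^{(b)}$ are bounded and i.i.d. Let
$\varphi_n(\z_1,\ldots,\z_n)=\E_{\e}D_{n,m}$ be their mean over the noise. By the
SLLN and Fubini's theorem, a.s.\ for every $n$,
\begin{equation}\label{eqn:epochs}
\limsup_{k\to\infty}D_{n,k}\le\varphi_n.
\end{equation}

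\emph{Cases.} Changing one case alters $m$ of the $mn$ terms averaged in
$D_{n,m}$, each by at most $2B$. It therefore changes $D_{n,m}$, and hence
$\varphi_n$, by at most $2B/n$. Since $\E\varphi_n=\E D_{n,m_n}$,
Lemma~\ref{lem:bd} gives
\[
\Pr\Big(\varphi_n\ge\E D_{n,m_n}+4B\sqrt{(\log n)/n}\Big)\le n^{-2}.
\]
The Borel--Cantelli lemma and \eqref{eqn:epochs} finish the proof.
\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\w^0\in\hat\W^0$ and define $D_{n,k}$ by \eqref{eqn:D} with
\[
u_n=l(\w)-l(\w^0)-g_n(\w,\z,\e)+g_n(\w^0,\z,\e).
\]
By (C2), $|u_n|\le U:=G+\max_{\W}l-\min_{\W}l$. Every minimizer $\hat\w$ of
$l_{n,k}$ satisfies $l_{n,k}(\hat\w)\le l_{n,k}(\w^0)$, so
\begin{equation}\label{eqn:basic}
0\le l(\hat\w)-l(\w^0)\le D_{n,k}\le2\Delta_{n,k}.
\end{equation}
In particular, $D_{n,m_n}\to0$ in probability by \eqref{eqn:diag}.

\emph{Constant $G$} (the Lipschitz and bounded losses of \cite{LL}). Bounded
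convergence gives $\E D_{n,m_n}\to0$, so Lemma~\ref{lem:block} yields
\begin{equation}\label{eqn:Dzero}
\lim_{n\to\infty}\limsup_{k\to\infty}D_{n,k}=0\quad\text{a.s.}
\end{equation}
Let $\eta>0$. On the compact set $\{\w\in\W:d(\w,\hat\W^0)\ge\eta\}$, the
continuous function $l-l(\w^0)$ is positive, hence at least some $c>0$. On the
event \eqref{eqn:Dzero}, every large $n$ has $D_{n,k(r,n)}<c$ for all large $r$.
Then \eqref{eqn:basic} forces $d(\hat\w^{r,n},\hat\W^0)<\eta$. This proves
\eqref{eqn:concl}.

\emph{Integrable $G$.} It suffices to recover \eqref{eqn:Dzero}. For an integer
$B\ge1$, define $D^B_{n,k}$ by \eqref{eqn:D} with $u_n\1\{U\le B\}$ in place of
$u_n$. Let $R_{n,k}$ be the average of $U\1\{U>B\}$ over the $kn$ pairs
$(\z_i,\e_{ij})$, and let $\rho_B=\E\,U\1\{U>B\}$ be its mean. Then
\[
|D_{n,k}-D^B_{n,k}|\le R_{n,k}.
\]
Hence $D^B_{n,k}\le\min(B,D_{n,k})+R_{n,k}$, and bounded convergence gives
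$\limsup_n\E D^B_{n,m_n}\le\rho_B$. The SLLN, applied over the epochs and then
over the cases, gives $\lim_n\lim_kR_{n,k}=\rho_B$ a.s. Applying
Lemma~\ref{lem:block} to $D^B_{n,k}$, we obtain
\[
\limsup_{n\to\infty}\limsup_{k\to\infty}D_{n,k}\le2\rho_B\quad\text{a.s.}
\]
Since $\rho_B\to0$ as $B\to\infty$, \eqref{eqn:Dzero} follows. \hfill$\square$

\section{Proof of Corollary \ref{cor:nn}}\label{app:nn}

a). Let $s_n$ be the function \eqref{eqn:scale} at training size $n$. Whatever
the value of $\gamma_n\in(0,2)$,
\begin{equation}\label{eqn:sbound}
|s_n(w)|\le(\sigma_n^2+\lambda_n)^{1/2}\max(1,|w|).
\end{equation}
Thus the weights and the noise scales are bounded, uniformly in $n$ and
$\w\in\W$. For either type of noise, and also without noise, the vectors
$\mathbf X$ and $\mathbf X'$ of node values in two successive layers satisfy
\[
1+|\mathbf X'|\le C(1+|\e|)(1+|\mathbf X|)
\]
for a constant $C$. Iterating over the layers gives, for all $n\ge0$,
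\[
0\le g_n\le G:=C'(1+|\z|)^2(1+|\e|)^{2(L-1)}.
\]
This $G$ is integrable because $\e$ is Gaussian and independent of $\z$, which
proves (C2). Each $g_n$ is continuous, and $l$ is finite and continuous by
dominated convergence, which proves (C1).

b). For fixed $(\z,\e)$, the loss is a continuous function of the weights and
the noise scales, hence uniformly continuous on compact sets. By
\eqref{eqn:sbound}, the scales tend to 0 uniformly on $\W$. So
$\delta_n(\z,\e):=\sup_{\w}|g_n-g_0|\to0$ pointwise, and $\E\delta_n\to0$ since
$\delta_n\le G$. Now
\begin{align*}
\Delta_{n,k}\le{}&\frac1{kn}\sum_{j=1}^k\sum_{i=1}^n\delta_n(\z_i,\e_{ij})\\
&+\sup_{\w\in\W}\Big|\frac1n\sum_{i=1}^ng_0(\w,\z_i)-l(\w)\Big|.
\end{align*}
The first term has mean $\E\delta_n$ for every $k$. The second involves no
noise, and we apply \cite[Theorem~2]{Je}: if a function of $(\w,\z)$ is
continuous in $\w$ on a compact Euclidean set, measurable in $\z$, and dominated
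by an integrable function of $\z$, then its i.i.d.\ sample averages converge to
its mean uniformly in $\w$, a.s. Both terms therefore tend to 0 in probability
as $n\to\infty$, uniformly in $k$. This is \eqref{eqn:hyp}. \hfill$\square$

\end{document}
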